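# Pre-Selecting Suppliers of Probabilistic Estimates when the Distribution of Costs is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-stage mechanism of Papakonstantinou, Rogers, Gerding and Jennings, a centre pre-selects $M$ of $N$ suppliers by their reported costs and then buys estimates from them in a random order. For uniformly distributed linear costs, those authors proved that a single $(M+1)^{th}$ price auction is the cheapest of their pre-selection rules. This paper asks how to pre-select when the distribution is unknown. We let the unit costs be independent draws from an arbitrary distribution on $[1,H]$, and compare the expected payment with that of the best truthful rule designed for that distribution. For all $1\le M<N$ and $H>1$, we prove that the smallest worst-case ratio attainable by a rule that is truthful in expectation is
$$\Theta\left(1+\sqrt{\min\{N,\ln H\}/M}\right).$$
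It is attained by a new rule, which accepts all bids up to one level and holds a lottery among the bids up to a second. In particular, the ratio is constant whenever $M\ge\ln H$ or $M$ is a fixed fraction of $N$. By contrast, as $H$ grows the ratio of the single auction tends to $N-M+1$, and that of every other rule in the original family is unbounded.

## 1 INTRODUCTION

A centre that needs a precise forecast may find that no single supplier can produce one. It must then buy several estimates and fuse them, although it observes neither the suppliers' costs, nor the precision they can reach, nor the effort they make. Miller et al. showed how a scaled strictly proper scoring rule induces effort when costs are known [1]. Papakonstantinou et al. dealt with unknown costs and limited precisions by placing a pre-selection stage in front of such rules [2, 3]. This stage chooses $M$ of the $N$ agents and fixes the price at which each will sell precision, and so it determines what the centre pays.

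The pre-selection rules of [2] divide the agents into groups and hold a uniform price auction in each. Theorem 5 of that paper shows that, for linear costs drawn from a uniform distribution, it is best to use a single group. Myerson's theory extends this conclusion to regular distributions, that is, those with increasing virtual cost [4]. However, a population containing two kinds of supplier, such as those who already own a forecasting model and those who must build one, is typically not regular. The optimal rule then uses lotteries whose boundaries depend on the distribution, which a centre in an open system is unlikely to know. We therefore ask how close the centre can come to the optimal payment without this knowledge.

Questions of this kind have mostly been studied for sellers. There, constant-factor guarantees rely on regularity [5] or on mixtures of regular distributions [6], and they are impossible for arbitrary distributions (see [7]). Hartline and Roughgarden instead compare an auction with the best two-price lottery for the realised bids [8], and Devanur et al. develop a related envy-free benchmark [9]. We use the procurement form of the benchmark in [8]. The auctions in these works may leave units unsold, whereas our centre must fill all $M$ places on every profile of bids. More recently, Anunrojwong has shown that lotteries help a seller who knows only the range of the values and is compared with a seller who observes them [10].

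On the buying side, the optimal payment has been approximated when the distribution is known [11]. Work without a prior has considered the profit of a buyer who may choose the quantity [12, 13], or frugality relative to an equilibrium price under full information [14]. To our knowledge, no earlier result determines how well the least expected payment for a fixed number of suppliers can be approximated over arbitrary distributions.

For linear costs that are independently and identically distributed on $[1,H]$, our contributions are as follows:

- We present a two-level pre-selection rule that always chooses exactly $M$ agents, and prove that it is truthful in expectation and individually rational.
- We prove that, with its one parameter set from $N$, $M$ and $H$, its expected payment is at most $20+30\sqrt{\Delta}$ times the optimum for every distribution, where $\Delta=\min\{N/M,\;5+4(\ln H)/M\}$.
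- We show that, as $H\to\infty$, the worst-case ratio of the single group tends to $N-M+1$, while that of every other grouping diverges.
- We prove that no truthful rule improves on the guarantee of ours by more than an absolute constant factor.

Section 2 sets out the model, and section 3 gives the facts we need about a centre that knows the distribution. Section 4 describes the mechanism and section 5 proves its properties. Section 6 compares it with the group rules and with all other truthful rules, and section 7 concludes.

## 2 PRE-SELECTION WITH AN UNKNOWN COST DISTRIBUTION

We adopt the setting of Theorem 5 of [2], without its uniform distributions. There are $N$ risk neutral agents. Agent $i$ can produce an independent Gaussian estimate of any precision $\theta\le\theta_i^c$ at cost $c_i\theta$, and precisions add when estimates are fused. The unit costs $c_i$ are independent draws from a distribution $F$ on $[1,H]$, which may have atoms and gaps. The maximum precisions $\theta_i^c>0$ are independent and identically distributed, have finite mean, and are independent of the costs. Only agent $i$ knows $c_i$ and $\theta_i^c$.

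The centre requires precision $\theta_0$. Its probability of obtaining it depends on the pre-selection only through the number $M$ of agents chosen, so we fix $1\le M<N$.

A *pre-selection rule* receives bids $c=(c_1,\dots,c_N)$, chooses exactly $M$ agents, possibly at random, and gives each a unit price. Let $x_i(c)$ be the probability that $i$ is chosen, and let $p_i(c)$ be its expected price, counted as zero when it is not chosen. We call the rule *truthful* if it is incentive compatible and individually rational in expectation, that is, if for all $i$, $c$ and $s$:
$$p_i(c)-c_ix_i(c)\;\ge\;\max\{0,\;p_i(s,c_{-i})-c_ix_i(s,c_{-i})\}.\tag{1}$$

We use the following standard characterisation [4, 15]. In a truthful rule on $[1,H]^N$, each $x_i$ is non-increasing in the bid of $i$, and:
$$p_i(c)\;\ge\;c_ix_i(c)+\int_{c_i}^{H}x_i(s,c_{-i})\,ds.\tag{2}$$
Conversely, non-increasing $x_i$ and equality in (2) give a truthful rule. The converse also holds with $H=\infty$ if the integrals are finite.

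A chosen agent is given the price $\pi_i=p_i/x_i$, and the second stage is that of [2]. The centre approaches the chosen agents in a random order until their announced precisions sum to at least $\theta_0$ or none remain. An agent that announces precision $t$ is paid $\alpha S+\beta$, where:
$$\alpha=\pi_i/\overline S'(t),\qquad \beta=\pi_it-\alpha\overline S(t).$$
Here $S$ is the quadratic, spherical or logarithmic scoring rule, and $\overline S(\theta)$ is the expected score of a truthfully reported estimate of precision $\theta$. In all three cases $\overline S$ is increasing and concave.

**Lemma 1** *Suppose that the pre-selection rule is truthful and that the other agents behave truthfully. Whatever their costs, an agent maximises its expected utility by reporting its cost and maximum precision truthfully, and by producing and truthfully reporting an estimate of that precision. This utility is non-negative. The centre's expected total payment is $\mathbb E\sum_ip_i$ times a constant that does not depend on the rule.*

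*Proof.* An agent that announces $t$ and produces precision $\theta$ expects to be paid at most:
$$\pi_it+\pi_i\,\frac{\overline S(\theta)-\overline S(t)}{\overline S'(t)}\;\le\;\pi_i\theta,$$
by propriety and concavity. It is paid exactly $\pi_i\theta$ in expectation if $t=\theta$ and its report is truthful.

The probability $\omega$ that a chosen agent is approached depends neither on its own precision nor on which other agents are chosen. Hence bidding $s$ yields at most $\omega\theta_i^c$ times the right side of (1), and truthful behaviour yields $\omega\theta_i^c$ times the left side. The expected total payment is $\omega\,\mathbb E[\theta_1^c]\,\mathbb E\sum_ip_i$. □

Note that the agent's expectation here is taken over the others' maximum precisions as well as over the centre's random draws.

In view of Lemma 1, we write $\mathrm{Pay}(F)=\mathbb E\sum_ip_i$, and we let $\mathrm{OPT}(F)$ be its infimum over truthful rules. The *ratio* of a rule is the supremum of $\mathrm{Pay}(F)/\mathrm{OPT}(F)$ over all distributions $F$ on $[1,H]$.

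## 3 PAYMENTS WHEN THE DISTRIBUTION IS KNOWN

We need one upper bound and one lower bound on $\mathrm{OPT}(F)$.

For the upper bound, let $q<1$ be the probability of cost 1, and let $X$ be the number of agents with this cost. Consider the rule that ranks bids of 1 ahead of all other bids, is otherwise uniformly random, and satisfies (2) with equality. Given the others' bids, agent $i$ has the same probability $x_i^+$ of being chosen at every bid above 1. Thus $p_i=x_i+(H-1)x_i^+$. Since $N(1-q)\,\mathbb E x_i^+=\mathbb E(M-X)_+$, we obtain:
$$\mathrm{OPT}(F)\le M+\frac{H-1}{1-q}\,\mathbb E(M-X)_+ .\tag{3}$$

For the lower bound, let $c_{(1)}\le\dots\le c_{(N)}$ be the sorted costs, with $c_{(0)}=0$. For integers $0\le a\le M<b\le N$, define:
$$r=\frac{M-a+1}{b-a+1},\qquad B=B(a,b)=a\left[(1-r)c_{(a)}+rc_{(b)}\right]+(M-a)c_{(b)}.$$
This is the payment of a two-price lottery, as in [8], that accepts the $a$ cheapest agents and draws the rest from those of ranks $a+1,\dots,b$. The definition immediately gives:
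$$B\ge Mc_{(a)},\qquad B\ge Mrc_{(b)},\qquad B\ge(M-a)c_{(b)},\qquad r\ge\frac1{N-M+1}.\tag{4}$$

The first assertion of the next lemma is the ironing argument of [4, 16, 8], which we give in a form that allows atoms. The second brings the range of the costs into the analysis.

**Lemma 2** *Let $\Delta=\min\{N/M,\;5+4(\ln H)/M\}$. For every $F$ on $[1,H]$ there are random indices $a\le M<b$, jointly distributed with the costs, such that:*
$$\mathbb E\,B(a,b)\le\mathrm{OPT}(F)\qquad\text{and}\qquad\mathbb E\,c_{(b)}\le\Delta\cdot\mathrm{OPT}(F).$$

*Proof.* Let $Q(u)=\min\{t\in[1,H]:F(t)\ge u\}$, and write $c_i=Q(u_i)$, where the $u_i$ are independent and uniform on $[0,1]$. The function $R(u)=uQ(u)$ is lower semicontinuous. Its greatest convex minorant $\overline R$ is therefore continuous, and equals $R$ outside the maximal open intervals on which $\overline R$ is affine. We call these intervals, and the remaining single points, *cells*. Write $\overline R(u)=\int_0^u\varphi$, where $\varphi$ is non-decreasing and constant on cells.

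First, take any truthful rule and fix $c_{-i}$. The non-increasing function $x_i(\cdot,c_{-i})$ is an average of indicators of initial segments of $[1,H]$. A segment with right end $t$ and probability $v$ has $t\ge Q(v)$. For its indicator, the right side of (2) thus has expectation $tv\ge R(v)\ge\int_0^v\varphi$. Averaging gives $\mathbb Ep_i\ge\mathbb E[\varphi(u_i)x_i]$, and hence:
$$\mathrm{OPT}(F)\ge\mathbb E\sum_{k=1}^M\varphi(u_{(k)}).\tag{5}$$

Now order the agents by their cells, breaking ties by an independent uniformly random priority, and call the first $M$ the winners. Given the priority and $u_{-i}$, agent $i$ wins when $u_i$ lies in an initial segment made up of whole cells. The right end $t_i$ of this segment satisfies $t_iQ(t_i)=\overline R(t_i)=\int_0^{t_i}\varphi$. It follows that
$$W=\sum_{i\text{ wins}}Q(t_i)$$
has expectation equal to the right side of (5). In particular, $\mathbb EW\le\mathrm{OPT}(F)$.

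Let the cell containing $u_{(M+1)}$ hold the agents of ranks $a+1,\dots,b$. Each of the $M-a$ winners in this cell has $t_i\ge u_{(b)}$. An agent of rank at most $a$ would still win if moved to $u_{(a)}$. If moved to $u_{(b)}$, it would be one of $b-a+1$ agents competing for $M-a+1$ places, and would win with probability $r$. Thus $\mathbb E[W\mid u_1,\dots,u_N]\ge B(a,b)$, which proves the first assertion.

By (4), $c_{(b)}\le(N/M)B$, so $\mathbb Ec_{(b)}\le(N/M)\,\mathrm{OPT}(F)$. Put $u^*=2(M+\ln H)/N$. If $u^*\ge1/2$ then $\Delta=N/M$ and we are done, so suppose that $u^*<1/2$.

Let $\psi(u)$ be the value of $Q$ at the right end of the cell of $u$. Then $c_{(b)}\le\psi(u_{(M+1)})$. Also $\psi(u_{(M)})\le W$, because some winner lies in the cell of $u_{(M)}$. For $u\le u^*$, the density of $u_{(M+1)}$ divided by that of $u_{(M)}$ is:
$$\frac{(N-M)u}{M(1-u)}\le\frac{2Nu^*}{M}=4+\frac{4\ln H}{M}.$$
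Moreover, if $Z\sim\mathrm{Bin}(N,u^*)$, then:
$$\Pr(u_{(M+1)}>u^*)=\Pr(Z\le M)\le2^M\,\mathbb E2^{-Z}=2^M(1-u^*/2)^N\le1/H.$$
Since $\psi\le H$, we conclude that $\mathbb Ec_{(b)}\le(4+4(\ln H)/M)\,\mathbb EW+1$. As $\mathrm{OPT}(F)\ge1$, the second assertion follows. □

## 4 THE MECHANISM

The benchmark suggests choosing a two-price lottery from the bids themselves. The difficulty is that a bid may then move the boundaries of the lottery. This can make an agent's chance of selection rise with its bid, and it can inflate the integral in (2). The following rule avoids both effects.

The rule has a parameter $K\ge1$, and we put $L=KM$. It accepts any bids in $[1,\infty)$. A *level* is one of the numbers $1,2,4,\dots$, and $A(t)$ denotes the number of bids that are at most $t$. A pair of levels $\ell\le h$ is *sufficient* if:
$$\sigma(\ell,h):=A(\ell)+\frac{\ell}{h}\min\{A(h)-A(\ell),\,L\}\;\ge\;M.$$
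Thus a bid up to $\ell$ counts as one supplier, while each of at most $L$ bids in $(\ell,h]$ counts as a fraction $\ell/h$ of one.

- **First Stage**
  1. The centre collects the bids and finds the smallest level $\ell$ for which some pair $(\ell,h)$ is sufficient.
  2. *Ranking.* If $A(\ell)\ge M$, it chooses the $M$ lowest bidders, breaking ties by index.
  3. *Lottery.* Otherwise, it finds the largest level $h$ for which $(\ell,h)$ is sufficient. It chooses everyone who bids at most $\ell$. It fills the remaining $j=M-A(\ell)$ places uniformly at random from the $w=A(h)-A(\ell)$ agents who bid in $(\ell,h]$.
  4. Each chosen agent receives the unit price $p_i/x_i$, where:
$$p_i(c)=c_ix_i(c)+\int_{c_i}^\infty x_i(s,c_{-i})\,ds.\tag{6}$$
- **Second Stage**
  1. The centre buys estimates at these prices, as described in section 2.

In the lottery step, sufficiency says precisely that:
$$jh/\ell\le\min\{w,L\}.\tag{7}$$
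Since $j\ge1$, this gives $2\ell\le h\le L\ell$, so a largest $h$ exists. It also shows that each member of the lottery is chosen with probability $j/w\le\ell/h$.

For example, let $N=100$, $M=50$ and $K=1$, and suppose that 45 agents bid 1 and 55 bid 64. The prices set by a single group total 3200. Our rule finds $(\ell,h)=(8,64)$ and draws five expensive agents at price 64. A cheap agent would be chosen for certain with any bid up to 8, with probability $6/56$ with a bid in $(8,64]$, and never with a higher bid. Its price is therefore 14, and the prices total 950.

## 5 PROOF OF THE MECHANISM'S PROPERTIES

We first establish that the rule is truthful. We then bound each agent's price, and finally the total payment.

Since $\sigma(\ell,h)$ is the smaller of $(1-\ell/h)A(\ell)+(\ell/h)A(h)$ and $A(\ell)+(\ell/h)L$, it is non-decreasing in both counts. Hence lowering a bid, or adding one, preserves every sufficient pair. For the same reason:
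$$A(\ell)\ge A_1\text{ and }A(h)\ge A_2\quad\Longrightarrow\quad\sigma(\ell,h)\ge A_1+\frac\ell h\min\{A_2-A_1,L\}.\tag{8}$$

**Lemma 3** *If the rule holds a lottery with levels $(\ell,h)$, then $(2\ell,h)$ is sufficient after any one bid is removed.*

*Proof.* After the removal, the counts at $2\ell$ and $h$ are at least $A(\ell)-1$ and $A(h)-1$. By (7) and (8), the new value of $\sigma(2\ell,h)$ is at least $A(\ell)-1+2j\ge M$. □

**Theorem 1** *For every $K\ge1$, the two-level rule is truthful.*

*Proof.* We show that $x_i$ is non-increasing in the bid of $i$. (Lemma 4 below shows that the integral in (6) is finite.) Fix the other bids and compare two bids $s'<s$. Primes denote quantities computed when $i$ bids $s'$, and $x,x'$ are its probabilities of being chosen. We may assume that $x>0$. Since lowering a bid preserves sufficiency, $\ell'\le\ell$.

First, suppose that $s'\le\ell'$. If $A'(\ell')\le M$, then $x'=1$. Otherwise $A(\ell')\ge A'(\ell')-1\ge M$. Then $\ell=\ell'$ and both bids lead to the ranking step, so $x'\ge x$.

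Second, suppose that $s'>\ell'$, so that $A(\ell')=A'(\ell')$. If this count were at least $M$, the bid $s$ would lead to the ranking step and be rejected. Hence the bid $s'$ leads to a lottery, and Lemma 3 gives $\ell\in\{\ell',2\ell'\}$.

*Case (1): $\ell=\ell'$.* The bid $s$ also leads to a lottery, and $x>0$ implies $s\le h$. The pair $(\ell,h)$ remains sufficient at $s'$, so $h'\ge h\ge s$. The counts at $\ell$ and $h'$ are therefore the same under both bids. Thus $(\ell,h')$ is sufficient at $s$, which gives $h'=h$ and $x'=x$.

*Case (2): $\ell=2\ell'$.* The pair $(\ell',h')$ is sufficient at $s'$ but not at $s$. The count at $h'$ must differ, so $s'\le h'<s$. Furthermore, (7) holds for $w'$ and fails for $w'-1$. Since $j'h'/\ell'$ is an integer, it equals $w'$, and so $x'=\ell'/h'$.

Now $s>h'\ge2\ell'=\ell$. The bid $s$ can therefore be accepted only in a lottery with $h\ge s>h'$, that is, with $h\ge2h'$. Hence $x\le\ell/h\le\ell'/h'=x'$. □

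Let $\lambda_i$ be the level that step 1 would find from the bids of the other $N-1\ge M$ agents.

**Lemma 4** *Every agent has $p_i\le\frac52\lambda_i$, and $p_i=0$ whenever $x_i=0$.*

*Proof.* Write $x(s)=x_i(s,c_{-i})$. Since $x$ is non-increasing, (6) gives the second claim, and also:
$$p_i\le1+\int_1^\infty x(s)\,ds\le\lambda_i+\int_{\lambda_i}^\infty x(s)\,ds.$$
Consider a bid $s>\lambda_i$ with $x(s)>0$. The level $\ell$ it produces is at most $\lambda_i$, so the agent is a member of a lottery. By Lemma 3, $\ell$ is $\lambda_i$ or $\lambda_i/2$.

By Case (1) of the preceding proof, all such bids that produce the same $\ell$ also produce the same $h$. These bids are at most $h$ and have $x(s)\le\ell/h$, so they contribute at most $\ell$ to the last integral. That integral is thus at most $\frac32\lambda_i$. □

**Theorem 2** *For every profile of bids and all $0\le a\le M<b\le N$, the two-level rule satisfies:*
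$$\sum_ip_i\le20(1+K)\,B(a,b)+\frac{10}{K}\,c_{(b)}.\tag{9}$$
*Consequently, for costs drawn independently from any $F$ on $[1,H]$:*
$$\mathrm{Pay}(F)\le\left(20+20K+\frac{10\Delta}{K}\right)\mathrm{OPT}(F).$$
*In particular, its ratio is at most $20+30\sqrt\Delta$ when $K=\sqrt\Delta$.*

*Proof.* We begin by showing that, for every $i$:
$$\ell\le\frac{4B}{M}\qquad\text{and}\qquad\lambda_i\le\frac{8B}{M}+\frac{4c_{(b)}}{L}.\tag{10}$$
Let $h^\circ\le2c_{(b)}$ be the least level that is at least $c_{(b)}$. Note that $B\ge M$, because all bids are at least 1.

For the first bound, let $\ell^\circ\le4B/M$ be the least level that is at least $2B/M$. If $\ell^\circ\ge h^\circ$, then $A(\ell^\circ)\ge b>M$ and $(\ell^\circ,\ell^\circ)$ is sufficient. Otherwise, by (4), we have $A(\ell^\circ)\ge a$, $A(h^\circ)\ge b$ and:
$$\frac{\ell^\circ}{h^\circ}\ge\frac{B}{Mc_{(b)}}\ge\max\left\{r,\frac{M-a}{M}\right\}\ge\frac{M-a}{\min\{b-a,L\}}.$$
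So $(\ell^\circ,h^\circ)$ is sufficient by (8). In both cases $\ell\le\ell^\circ$.

For the second bound, remove the bid of $i$, and let $\ell^\circ$ be the least level that is at least $4B/M+2c_{(b)}/L$. If $\ell^\circ\ge h^\circ$, at least $b-1\ge M$ of the remaining bids are at most $\ell^\circ$. Otherwise the counts at $\ell^\circ$ and $h^\circ$ are at least $a-1$ and $b-1$, and:
$$\frac{\ell^\circ}{h^\circ}\ge\frac{2B}{Mc_{(b)}}+\frac1L\ge\max\left\{2r,\frac{M-a+1}{L}\right\}\ge\frac{M-a+1}{\min\{b-a,L\}}.$$
Again (8) gives sufficiency, so $\lambda_i\le\ell^\circ$. This proves (10).

If the rule uses the ranking step, only $M$ agents have $x_i>0$. Lemma 4 and (10) then give $\sum_ip_i\le20B+10c_{(b)}/K$.

If it holds a lottery, then $\lambda_i\le2\ell$ by Lemma 3, and so $p_i\le5\ell$ for every agent. The agents who bid at most $\ell$ thus account for at most $5M\ell$. For the members of the lottery, (7) leaves two cases.

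*Case (1): $w=jh/\ell$.* Then $w\le L$, and they account for at most $5L\ell$.

*Case (2): $w\ge jh/\ell+1$.* If a member raises its bid above $h$, the pair $(\ell,h)$ remains sufficient and no new pair becomes so. The levels are unchanged and that agent is rejected. Hence $p_i\le hx_i$ by (6), and the members account for at most $jh\le L\ell$.

In both cases $\sum_ip_i\le5(M+L)\ell\le20(1+K)B$, which completes the proof of (9). Applying (9) to the indices of Lemma 2 and taking expectations gives the remaining claims. □

A centre that does not know $H$ can still use the rule. With $K=\sqrt{N/M}$, its ratio is at most $20+30\sqrt{N/M}$ for every $H$. With $K=1$, it is at most 60 whenever $M\ge N/2$, and at most 130 whenever $M\ge\ln H$.

## 6 COMPARISON WITH OTHER PRE-SELECTION RULES

We first return to the family of [2]. A *group rule* forms disjoint groups of sizes $n_k$ without looking at the bids. From group $k$ it chooses the $m_k$ lowest bidders at the $(m_k+1)^{th}$ lowest bid, where $1\le m_k<n_k$ and $\sum_km_k=M$.

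Outside the regular case, a single group need not be the cheapest of these rules. Let $N=4$ and $M=2$, and let each cost be 1 with probability $q$ and $H$ otherwise. The price is 1 with probability $4q^3-3q^4$ in a single group, and with probability $q^2$ in a group of two. Splitting is therefore strictly cheaper when $0<q<1/3$.

Nevertheless, when $H$ is large the single group is the best of the family in the worst case, and we can determine its limiting ratio exactly.

**Theorem 3** *Fix $1\le M<N$. The ratio of the single group of all $N$ agents is at most $N-M+1$, and tends to this value as $H\to\infty$. The ratio of every other group rule tends to infinity. Furthermore, when $N=2M$ and $H=\sqrt N$, the ratio of the single group is at least $\sqrt N/4$.*

*Proof.* By (4), the prices of the single group total $Mc_{(M+1)}\le Mc_{(b)}\le(N-M+1)B(a,b)$. The upper bound follows from Lemma 2.

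For the lower bounds, let each cost be $H$ with probability $\varepsilon$ and 1 otherwise, and let $X_k$ count the agents of cost 1 in group $k$. By (3), the limit inferior of the ratio as $H\to\infty$ is at least:
$$\frac{\varepsilon\sum_km_k\Pr(X_k\le m_k)}{\mathbb E(M-X)_+}.\tag{11}$$
As $\varepsilon\to0$, we have:
$$\Pr(X_k\le m_k)\sim\binom{n_k}{m_k}\varepsilon^{n_k-m_k},\qquad\mathbb E(M-X)_+\sim\binom N{M-1}\varepsilon^{N-M+1}.$$
For the single group, (11) tends to $M\binom NM/\binom N{M-1}=N-M+1$. Any other group rule has $n_1-m_1<N-M$, and so (11) diverges.

Finally, let $N=2M$, $H=\sqrt N$ and $\varepsilon=1/2$. The single group has $\mathrm{Pay}(F)\ge MH/2$. On the other hand, $\mathbb E(M-X)_+=\frac12\mathbb E|X-M|\le\sqrt N/4$, so (3) gives $\mathrm{OPT}(F)\le2M$. □

We now show that the guarantee of Theorem 2 has the best possible order. The proof examines what a rule does when exactly one place remains after the agents of cost 1 have been counted. If it favours low bids for that place, it must pay large rents when agents of cost 1 are common. If it does not, it buys from expensive agents needlessly when they are scarce.

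**Theorem 4** *Let $1\le M<N$, $H>1$ and $D=\min\{N,\ln H\}$. Every truthful pre-selection rule on $[1,H]^N$, even one that depends on $H$, has ratio at least $\max\{1,\frac1{25}\sqrt{D/M}\}$.*

*Proof.* Let the ratio be $C$. Since $C\ge1$, we may assume that $D\ge12M$. Relabelling the agents at random does not change $\mathrm{Pay}(F)$, so we may also assume that the rule is symmetric. Put:
$$\mu=D/3,\qquad\nu=N-M+1,\qquad\zeta=2\sqrt{M\mu}/\nu.$$
Then $4M\le\mu\le\nu$, $N\le5\nu/4$, $\zeta\le1$ and $H-1\ge e^{2\mu}$.

*The distributions.* Let $G$ be uniform on $(1,H)$ with probability $\zeta$, and equal to $H$ otherwise. For $\gamma\in\{4M,\mu\}$, let $F_\gamma$ give cost 1 with probability $q$ and otherwise draw from $G$, where $q/(1-q)=\gamma/\nu$.

As before, $X$ counts the agents of cost 1, and we write $P_\gamma=\Pr(X=M-1)$. For $1\le k\le M$:
$$\frac{\Pr(X=k-1)}{\Pr(X=k)}=\frac{k\nu}{(N-k+1)\gamma}\le\frac M\gamma\le\frac14.\tag{12}$$
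Taking $k=M$ shows that $M\Pr(X=M)=\gamma P_\gamma$. Since $\binom N{M-1}\ge(N/M)^{M-1}$ and $\gamma/\nu\ge M/N$, we also have:
$$P_\gamma=\binom N{M-1}\left(\frac\gamma\nu\right)^{M-1}\left(1+\frac\gamma\nu\right)^{-N}\ge e^{-5\mu/4}.$$
Hence $T_\gamma:=(H-1)P_\gamma\ge e^{3\mu/4}\ge\mu$.

*The optimal payments.* Under $F_\mu$, (12) gives $\mathbb E(M-X)_+\le P_\mu\sum_{k\ge1}k4^{1-k}=\frac{16}9P_\mu$, and $1/(1-q)\le2$. By (3) and $M\le T_\mu/4$:
$$\mathrm{OPT}(F_\mu)\le M+\tfrac{32}9T_\mu\le4T_\mu.\tag{13}$$

Under $F_{4M}$ we use the single group. For $0<t<1$, the number $Z_t$ of costs that are at most $1+(H-1)t$ is binomial, with success probability $q+(1-q)\zeta t\ge q$. The bound $1/4$ in (12) therefore holds for $Z_t$ as well. Using $\Pr(X=M)=4P_{4M}$ and $\nu\ge4$, we find:
$$\Pr(Z_t\le M)\le\frac43\Pr(Z_t=M)=\frac{16}3P_{4M}\left(1+\frac{\nu\zeta t}{4M}\right)^M(1-\zeta t)^{\nu-1}\le\frac{16}3P_{4M}\,e^{-\nu\zeta t/2}.$$
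The expected prices of the single group total $M+M(H-1)\int_0^1\Pr(Z_t\le M)\,dt$. Since $M\le(M/\mu)T_{4M}\le\frac12\sqrt{M/\mu}\,T_{4M}$, it follows that:
$$\mathrm{OPT}(F_{4M})\le M+\frac{32M}{3\nu\zeta}T_{4M}\le6\sqrt{M/\mu}\;T_{4M}.\tag{14}$$

*The payments of the rule.* Let $y(s)$ be the probability that an agent bidding $s$ is chosen, when $M-1$ other agents bid 1 and the remaining $N-M$ bids are drawn from $G$. This function does not depend on $\gamma$. Let $Y$ be its average over $[1,H]$. When $X=M-1$, at least one of the $\nu$ agents drawn from $G$ must be chosen, so:
$$1\le\nu\zeta Y+\nu(1-\zeta)y(H).\tag{15}$$

Conditional on $X=M$, each agent of cost 1 has expected $p_i$ at least $(H-1)Y$, by (2). All the $p_i$ are non-negative, so $\mathrm{Pay}(F_\mu)\ge\mu T_\mu Y$. Comparison with (13) gives $Y\le4C/\mu$.

Conditional on $X=M-1$, the expected number of chosen agents of cost $H$ is $\nu(1-\zeta)y(H)$. By (2), $\mathrm{Pay}(F_{4M})\ge T_{4M}\,\nu(1-\zeta)y(H)$. Comparison with (14) gives $\nu(1-\zeta)y(H)\le6C\sqrt{M/\mu}$.

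Substituting both bounds into (15) yields $1\le14C\sqrt{M/\mu}$. Since $\mu=D/3$ and $14\sqrt3<25$, the theorem follows. □

As $\Delta\le5+4D/M$, Theorems 2 and 4 together show that the smallest ratio of a truthful rule is $\Theta(1+\sqrt{D/M})$, with absolute constants.

## 7 CONCLUSIONS

We have determined, up to a constant factor, what a centre loses by pre-selecting $M$ suppliers without knowing the distribution of their independent and identically distributed linear costs. A single group can pay nearly $N-M+1$ times the optimum, and other groupings do worse when the range of costs is wide. The two-level rule attains the optimal order, $1+\sqrt{\min\{N,\ln H\}/M}$. This is constant once the number of pre-selected agents reaches the logarithm of the range of costs, however irregular the distribution may be.

Three limitations suggest further work. First, the constants in our upper and lower bounds are far apart, so the guarantee improves on $N-M+1$ only in large populations. Second, our incentive guarantees hold in expectation over the lottery and the other agents' maximum precisions, and we do not know whether the same ratio is attainable when agents observe these. Finally, both our rule and its benchmark retain the random order of the second stage. Allowing that order to depend on the bids would give a more demanding benchmark.
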